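\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newcommand{\CS}{\mathsf{CS}}
\newcommand{\Tm}{\mathsf{Tm}}
\newcommand{\Sub}{\mathsf{Sub}}
\newcommand{\Cn}{\mathsf{Cn}}
\newcommand{\Ax}{\mathsf{Ax}}
\newcommand{\Thy}{\mathsf{Th}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\JD}{\mathsf{JD}}
\newcommand{\JDCS}{\mathsf{JD}_{\CS}}
\newcommand{\JDcon}{\mathsf{JD}^{\mathsf{con}}_{\CS}}
\newcommand{\JNC}{\mathsf{JNoC}}
\newcommand{\JNCCS}{\mathsf{JNoC}_{\CS}}
\newcommand{\axcl}{\mathbf{cl}}
\newcommand{\axj}{\mathbf{j}}
\newcommand{\axjplus}{\mathbf{j{+}}}
\newcommand{\axjd}{\mathbf{jd}}
\newcommand{\axnc}{\mathbf{noc}}
\newcommand{\axK}{\mathbf{K}}
\newcommand{\axS}{\mathbf{S}}
\newcommand{\axDN}{\mathbf{DN}}
\newcommand{\axpush}{\mathbf{push}}
\newcommand{\axpop}{\mathbf{pop}}
\newcommand{\col}{\,{:}\,}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
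\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Finite and Computable Subset Models\\ in Deontic Justification Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The justification logics $\JD$ and $\JNC$ express the consistency of obligations. Faroldi, Ghari, Lehmann and Studer proved them complete for certain subset models under arbitrary constant specifications. We show that $n+2$ worlds suffice for a formula with $n$ terms, which is optimal for $n\geq 2$, and we determine exactly when $\JD$ is complete for the original, narrower class of subset models. We then make completeness effective. Over Church's three propositional axioms, $\JD$ has finite computable countermodels and is decidable for every decidable schematic constant specification; the known decidability theorem for such specifications also requires axiomatic appropriateness. Some condition on the propositional axioms is necessary. With two more tautology schemes, there is a decidable schematic specification for which both logics are undecidable and incomplete for finite computable models.
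\end{abstract}

\section{Introduction}

Justification logic~\cite{Art01} replaces the modality $\Box A$ by formulas $t\col A$. On the deontic reading, the term $t$ is a reason that makes $A$ obligatory. The consistency of obligations can then be expressed by the axiom $\axjd$, that is $\lnot(t\col\bot)$, or by the axiom $\axnc$, that is $\lnot(t\col A\land t\col\lnot A)$. The resulting logics $\JD$ and $\JNC$ depend on a constant specification $\CS$, which lists the axioms that come with a reason. It is \emph{axiomatically appropriate} if it covers all axioms, and \emph{schematic} if each constant justifies whole axiom schemes.

For logics with $\axjd$, appropriateness is a standing hypothesis in much of the literature. In particular, it is assumed in the completeness theorem for the general subset models of Lehmann and Studer~\cite{LS19}. Early exceptions are the M-models and Fk-models of Kuznets~\cite{Kuz00,Kuz08}. The hypothesis is unwelcome in deontic applications, where one restricts $\CS$ on purpose in order to block paradoxes. Faroldi, Ghari, Lehmann and Studer~\cite{FGLS,FGLSjournal} therefore introduced D-arbitrary and NoC subset models and proved $\JD$ and $\JNC$ complete for them under every $\CS$. Their countermodel has one world for each set of formulas, and it gives no decision procedure.

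The effective results still use appropriateness. Without $\axjd$, the basic justification logic is decidable for every decidable schematic $\CS$. For $\JD$, the corresponding theorem assumes that $\CS$ is decidable, schematic \emph{and} axiomatically appropriate; see~\cite{Kuz08,BKS13} and \cite[Corollary~13]{Stu15}. So does Kuznets' $\Pi^p_2$ upper bound for $\JD$; see the account in~\cite{Ach15}.

In this paper we strengthen the completeness theorems of~\cite{FGLS} and find out whether appropriateness can also be dropped from the effective results. Section~\ref{s:overview} explains the idea, and Sections~\ref{s:syntax} and~\ref{s:semantics} fix the definitions. In Section~\ref{s:finite} we prove completeness for arbitrary $\CS$ with an optimal finite number of worlds. In Section~\ref{s:general} we axiomatize general subset models for arbitrary $\CS$ and replace appropriateness by a necessary and sufficient condition. Section~\ref{s:effective} contains our main result: over Church's propositional axioms, completeness of $\JD$ is effective for every decidable schematic $\CS$. In Section~\ref{s:undecidable} we show that this fails over another finite list of propositional axioms.

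\section{Reasons and Their Contents: An Overview}\label{s:overview}

Collect all formulas that are obligatory for some reason or other. This collection is closed under modus ponens and contains the axioms listed in $\CS$. Hence it is a theory of a partial Hilbert calculus determined by $\CS$. Axiom $\axjd$ says that this theory omits $\bot$, and axiom $\axnc$ says that it contains no formula together with its negation.

If $\CS$ is axiomatically appropriate, the partial calculus is the whole logic, and the theory is satisfied at some possible world. Otherwise the calculus may be much weaker. With the empty specification, for instance, nothing further follows from $P\land\lnot P$. So $x\col(P\land\lnot P)$ is consistent, although no possible world fulfils this obligation.

This also locates the computational difficulty. To check a claim $t\col A$ one only inspects derivations of the shape prescribed by $t$. The consistency axioms speak about all reasons at once, so they concern derivations of unbounded length. We will see that a countermodel needs a single world that carries a consistent theory of the partial calculus, and that all its other worlds are easy to describe. Our questions thus become questions about this one world: can it be normal, and can it be computable?

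\section{Syntax}\label{s:syntax}

We use the language of~\cite{FGLS}. Terms and formulas are given by
\[
t::=c_i\mid x_i\mid t\cdot t\mid (t+t)\mid\ !t
\qquad\qquad
F::=P_i\mid\bot\mid F\to F\mid t\col F .
\]
We put $\lnot A:=A\to\bot$, $\top:=\lnot\bot$, $A\lor B:=\lnot A\to B$ and $A\land B:=\lnot(A\to\lnot B)$. A formula $t\col A$ is an \emph{assertion}. Assertions, atomic propositions and $\bot$ are \emph{prime}. The set $\Sub(F)$ of subformulas includes those inside assertions. The \emph{terms of $F$} are all subterms of terms occurring in $F$; they form the set $\Tm(F)$. The \emph{depth} $d(F)$ is the maximal nesting of colons. These notions extend to finite sets of formulas. A set is \emph{conflict-free} if it contains no pair $A,\lnot A$. For any set $X$ of formulas, let
\[
X^\flat:=\{A\mid t\col A\in X\text{ for some }t\}.
\]

The logic $\JD$ has the axioms
\[
\begin{array}{ll}
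\axcl & \text{tautology schemes that axiomatize classical logic with modus ponens};\\
\axjplus & s\col A\lor t\col A\to(s+t)\col A;\\
\axj & s\col(A\to B)\to(t\col A\to s\cdot t\col B);\\
\axjd & \lnot(t\col\bot).
\end{array}
\]
The logic $\JNC$ has $\axnc$, i.e.\ $\lnot(t\col A\land t\col\lnot A)$, in place of $\axjd$. The choice of $\axcl$ is arbitrary until Section~\ref{s:effective}.

A \emph{constant specification} $\CS$ is a set of pairs $(c,A)$, where $c$ is a constant and $A$ is an axiom of the logic in question. It is \emph{axiomatically appropriate} if every axiom occurs in it. It is \emph{schematic} if for each $c$ the set $\{A\mid(c,A)\in\CS\}$ consists of all instances of finitely many (possibly zero) axiom schemes.

Let $\CS^!$ be the least set that contains $c\col A$ for all $(c,A)\in\CS$ and contains $!t\col t\col A$ whenever it contains $t\col A$. These are the conclusions of axiom necessitation. The theorems of $\JDCS$ and $\JNCCS$ are obtained from the respective axioms and $\CS^!$ by modus ponens.

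\begin{definition}[Closed set]
Let $\Ax:=(\CS^!)^\flat$, so that $\Ax$ consists of $\CS^!$ and the axioms occurring in $\CS$. A set of formulas is \emph{closed} if it contains $\Ax$ and is closed under modus ponens. We write $\Cn(\Gamma)$ for the least closed superset of $\Gamma$.
\end{definition}

A closed set that omits $\bot$ is conflict-free. An example, for every $\CS$, is the set $\Tr$ of formulas that become true when all prefixes ``$t\col$'' are erased and all atomic propositions are made true.

We also need the minimal evidence construction, which goes back to Mkrtychev~\cite{Mkr97} and Kuznets~\cite{Kuz00}. Consider the rules
\[
\frac{s\col(A\to B)\qquad t\col A}{s\cdot t\col B}\ (\mathrm{app})
\qquad
\frac{s\col A}{(s+t)\col A}\ (\mathrm{left})
\qquad
\frac{t\col A}{(s+t)\col A}\ (\mathrm{right}).
\]
For a set $\rho$ of these rules, let $X^\rho$ be the closure under $\rho$ of $\CS^!$ together with the assertions in $X$. We write $X^*$ if $\rho$ contains all three rules. Then
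\begin{equation}\label{eq:flat}
(X^\rho)^\flat=
\begin{cases}
\Cn(X^\flat)&\text{if }(\mathrm{app})\in\rho,\\
X^\flat\cup\Ax&\text{otherwise.}
\end{cases}
\end{equation}
Indeed, the sum rules do not change the justified formula, and (app) acts on justified formulas as modus ponens.

\section{Semantics}\label{s:semantics}

We restate the definitions of~\cite{LS19,FGLS} in a notation that suits our proofs.

\begin{definition}[Subset models]
Consider $\mathcal M=(W,W_0,V,E)$, where $W_0\subseteq W$ is a nonempty set of \emph{normal} worlds, $V$ assigns $0$ or $1$ to each world and formula, and $E$ assigns a subset of $W$ to each world and term. Put
\[
\Thy(\upsilon):=\{A\mid V(\upsilon,A)=1\},\qquad
\omega/t:=\{A\mid A\in\Thy(\upsilon)\text{ for all }\upsilon\in E(\omega,t)\}.
\]
We call $\mathcal M$ a \emph{$\CS$-structure} if the following hold for every $\omega\in W_0$:
\begin{itemize}
\item $V(\omega,\cdot)$ treats $\bot$ and $\to$ classically, and $V(\omega,t\col A)=1$ iff $A\in\omega/t$;
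\item $E(\omega,s+t)\subseteq E(\omega,s)\cap E(\omega,t)$;
\item if $A\to B\in\omega/s$ and $A\in\omega/t$, then $B\in\omega/(s\cdot t)$;
\item if $t\col A\in\CS^!$, then $A\in\omega/t$.
\end{itemize}
A $\CS$-structure is a \emph{general}, \emph{D-arbitrary} or \emph{NoC} model if each $E(\omega,t)$ with $\omega\in W_0$ contains a world $\upsilon$ such that, respectively, $\upsilon$ is normal, $\bot\notin\Thy(\upsilon)$, or $\Thy(\upsilon)$ is conflict-free. A formula is \emph{valid} in a model if it is true at all its normal worlds. A model is \emph{finite} if $W$ is finite, and a finite model is \emph{computable} if $V$ and $E$ are computable.
\end{definition}

We will use soundness~\cite{FGLS}: for every $\CS$, the theorems of $\JDCS$ are valid in all D-arbitrary models, hence in all general models, and the theorems of $\JNCCS$ are valid in all NoC models.

\section{Finite subset models}\label{s:finite}

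Our first theorem contains both completeness theorems of~\cite{FGLS}.

\begin{theorem}[Finite completeness]\label{th:finite}
Let $\CS$ be arbitrary and let $F$ have $n$ terms. Then $\JDCS\vdash F$ iff $F$ is valid in all D-arbitrary models with at most $n+2$ worlds. The same holds for $\JNCCS$ and NoC models. In both cases, the bound $n+2$ is optimal for every $\CS$ and every $n\geq2$.
\end{theorem}

We replace maximal consistent sets by finite objects.

\begin{definition}[Type]
A \emph{type} for $F$ is a set $X\subseteq\Sub(F)$ such that $F\in X$, $\bot\notin X$, $X^*\cap\Sub(F)\subseteq X$, and for each $A\to B\in\Sub(F)$ we have $A\to B\in X$ iff $A\notin X$ or $B\in X$.
\end{definition}

\begin{lemma}\label{l:model}
Let $F$ have $n$ terms, let $X$ be a type for $F$, and let $T\supseteq X^\flat$ be closed. There is a $\CS$-structure with $n+2$ worlds and a single normal world $\omega$ such that $F$ is true at $\omega$ and some world $\nu$ with $\Thy(\nu)=T$ belongs to every $E(\omega,t)$.
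\end{lemma}
\begin{proof}
Take worlds $\omega$, $\nu$ and $\nu_s$ for $s\in\Tm(F)$. Let $\preceq$ be the least preorder on terms with $s\preceq s+t$ and $t\preceq s+t$. Put
\begin{gather*}
\Thy(\nu):=T,\qquad \Thy(\nu_s):=\{A\mid s\col A\in X^*\},\\
E(\omega,t):=\{\nu\}\cup\{\nu_s\mid s\in\Tm(F),\ t\preceq s\},
\end{gather*}
and let $E$ be empty at the other worlds. An atomic proposition is true at $\omega$ iff it is in $X$. The first condition on structures then determines $V(\omega,\cdot)$.

By~\eqref{eq:flat} we have $\Thy(\nu_s)\subseteq T$, and $t\preceq s$ implies $\Thy(\nu_t)\subseteq\Thy(\nu_s)$. Since $\Tm(F)$ is closed under subterms, it follows that
\[
\omega/t=\Thy(\nu_t)\ \text{ if }t\in\Tm(F),\qquad \omega/t=T\ \text{ otherwise.}
\]
The sum condition holds by transitivity of $\preceq$. The application condition holds by (app) if $s\cdot t\in\Tm(F)$, and by closure of $T$ otherwise. The last condition holds because $\CS^!\subseteq X^*$ and $\Ax\subseteq T$.

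An assertion in $\Sub(F)$ is true at $\omega$ iff it is in $X^*$, hence iff it is in $X$. By induction, $\Thy(\omega)\cap\Sub(F)=X$.
\end{proof}

\begin{lemma}\label{l:criterion}
A formula is $\JDCS$-consistent iff it has a type $X$ with $\bot\notin\Cn(X^\flat)$. It is $\JNCCS$-consistent iff it has a type $X$ such that $\Cn(X^\flat)$ is conflict-free.
\end{lemma}
\begin{proof}
Given such a type, Lemma~\ref{l:model} with $T=\Cn(X^\flat)$ yields a model of the right kind, and soundness applies.

Conversely, let $\Delta$ be a maximal consistent set containing $F$, and put $X:=\Delta\cap\Sub(F)$. Then $X^*\subseteq\Delta$. So $X$ is a type, and $\Cn(X^\flat)\subseteq\Delta^\flat$ by~\eqref{eq:flat}. Axiom $\axjd$ gives $\bot\notin\Delta^\flat$. In $\JNCCS$, the set $\Delta^\flat$ is conflict-free, since $s\col A$ and $t\col\lnot A$ yield $(s+t)\col A$ and $(s+t)\col\lnot A$.
\end{proof}

\begin{corollary}\label{c:positive}
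Let $\Gamma=\{A_1,\dots,A_k\}$ with $k\geq1$. The formula
\[
\lnot(t_1\col A_1\land\dots\land t_k\col A_k)
\]
is provable in $\JDCS$ iff $\bot\in\Cn(\Gamma)$. It is provable in $\JNCCS$ iff $\Cn(\Gamma)$ is not conflict-free.
\end{corollary}
\begin{proof}
Let $Y:=\{t_1\col A_1,\dots,t_k\col A_k\}$. Every type $X$ for $\bigwedge Y$ satisfies $\Gamma\subseteq X^\flat$. Now consider the Boolean valuation whose true primes are the members of $Y^*$. The subformulas of $\bigwedge Y$ that it makes true form a type $X$ with $X^*=Y^*$, and so $\Cn(X^\flat)=\Cn(\Gamma)$ by~\eqref{eq:flat}. Apply Lemma~\ref{l:criterion}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:finite}]
If $F$ is not provable, apply Lemmas~\ref{l:criterion} and~\ref{l:model} to $\lnot F$. For optimality, let $n\geq 2$ and
\[
G:=\lnot P_0\land\bigwedge_{i=1}^n\Bigl(\lnot(x_i\col P_i)\land\bigwedge_{0\leq k\leq n,\ k\neq i}x_i\col P_k\Bigr).
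\]
This formula has $n$ terms. Let $X$ be the set of its subformulas that hold when the true primes are the $x_i\col P_k$ with $k\neq i$. Neither $\CS^!$ nor the three rules produce an assertion whose term is a variable, so $X$ is a type. Since $\Cn(X^\flat)\subseteq\Tr$, neither logic proves $\lnot G$.

Let $G$ be true at a normal world $\omega$ of a model of either kind. For each $i$, the set $E(\omega,x_i)$ contains a world at which $P_i$ is the only false proposition among $P_0,\dots,P_n$. The set $E(\omega,x_1+\dots+x_n)$ is nonempty, and at its worlds all of $P_0,\dots,P_n$ are true. At $\omega$ itself, $P_0$ is false. These are $n+2$ different worlds.
\end{proof}

\section{General subset models}\label{s:general}

We next ask when the world $\nu$ can be normal. Let $\JDcon$ be $\JDCS$ extended by the following explicit form of the usual rule for the modal axiom D:
\[
\frac{\lnot(A_1\land\dots\land A_k)}{\lnot(t_1\col A_1\land\dots\land t_k\col A_k)}\ (\mathrm{Con})\qquad(k\geq1).
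\]

\begin{definition}[Refutation complete $\CS$]
A constant specification $\CS$ for $\JD$ is \emph{refutation complete} if $\bot\in\Cn(\Gamma)$ for every finite $\JDCS$-inconsistent set $\Gamma$.
\end{definition}

\begin{theorem}[Completeness for general models]\label{th:general}
Let $\CS$ be arbitrary.
\begin{enumerate}
\item $\JDcon\vdash F$ iff $F$ is valid in all general models, iff $F$ is valid in all finite general models.
\item $\JDCS$ is complete for general models iff $\CS$ is refutation complete.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) If all $t_i\col A_i$ hold at a normal world $\omega$ of a general model, then all $A_i$ hold at a normal world in $E(\omega,t_1+\dots+t_k)$. So (Con) preserves validity.

For the converse we show, by induction on $d(F)$, that each $\JDcon$-consistent $F$ holds at a normal world of a finite general model. As in Lemma~\ref{l:criterion}, a maximal $\JDcon$-consistent set containing $F$ yields a type $X$. We first find a finite general model $\mathcal M'$ with a normal world $\nu$ at which $X^\flat$ is true. If $X^\flat$ is empty, take a single world with $\Thy(\nu)=\Tr$ and $E(\nu,t)=\{\nu\}$. Otherwise $\bigwedge X^\flat$ is consistent by (Con) and has smaller depth than $F$, so the induction hypothesis applies.

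The set $T:=\Thy(\nu)$ is closed. Add to $\mathcal M'$ the new worlds $\omega$ and $\nu_s$ of Lemma~\ref{l:model}, with $\omega$ normal, and use the given world as $\nu$. The conditions at the old normal worlds are unaffected, and every $E(\omega,t)$ contains the normal world $\nu$.

(2) By (1), $\JDCS$ is complete iff its theorems are closed under (Con). By Corollary~\ref{c:positive}, this is refutation completeness.
\end{proof}

\begin{remark}
The condition is strictly weaker than appropriateness. Let $\axcl$ consist of the schemes $\axK$ and $\axS$ below, $\bot\to A$, and Peirce's law. Let $\CS$ justify all schemes of $\JD$ except Peirce's law. If $\Gamma$ is inconsistent, then $\Gamma\cup\Ax$ is inconsistent in classical propositional logic, with assertions read as atoms. By Glivenko's theorem it is intuitionistically inconsistent, so $\bot\in\Cn(\Gamma)$. Thus $\JDCS$ is complete for general models, although $\CS$ justifies only the intuitionistic part of $\axcl$.
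\end{remark}

\section{Computable subset models}\label{s:effective}

Throughout this section, $\axcl$ consists of Church's axioms~\cite{Chu56}:
\[
\begin{array}{ll}
\axK & A\to(B\to A);\\
\axS & (A\to(B\to C))\to((A\to B)\to(A\to C));\\
\axDN & \lnot\lnot A\to A.
\end{array}
\]
We fix a decidable schematic $\CS$ for $\JD$ and let
$\Sigma\subseteq\{\axK,\axS,\axDN,\axj,\axjplus,\axjd\}$
be the set of schemes justified by some constant. Our algorithms may depend on~$\Sigma$.

\begin{theorem}[Effective completeness]\label{th:effective}
Let $\axcl$ consist of Church's axioms and let $\CS$ be decidable and schematic. There is an algorithm that, given a formula $F$ with $n$ terms, returns either a $\JDCS$-proof of $F$ or a computable D-arbitrary model with $n+2$ worlds in which $F$ is not valid. In particular, $\JDCS$ is decidable.
\end{theorem}

We recall the unification technique of~\cite{Mkr97,Kuz00}. A \emph{pattern} is a formula that may contain metavariables for formulas and terms. A set of formulas is \emph{finitely presented} if it is the set of instances of finitely many patterns. Such sets are decidable. They are effectively closed under union, intersection and the operation
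\[
Z\rhd Z':=\{B\mid A\to B\in Z\text{ for some }A\in Z'\};
\]
for the last two, rename the patterns apart and compute most general unifiers. The schemes justified by a constant are found by testing one generic instance of each scheme. Hence a finite presentation of $\{A\mid t\col A\in\CS^!\}$ is computable from $t$. By recursion on $t$, the same holds for $\{A\mid t\col A\in Y^\rho\}$ with $Y$ finite. So $Y^\rho$ is decidable, uniformly in $Y$.

The work lies in the following lemma.

\begin{lemma}\label{l:separation}
There is an algorithm that, given a finite set $\Gamma$, decides whether $\bot\in\Cn(\Gamma)$. If $\bot\notin\Cn(\Gamma)$, it returns a decision procedure for a closed set $T\supseteq\Gamma$ with $\bot\notin T$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:effective} from Lemma~\ref{l:separation}]
List the types $X$ for $\lnot F$ and apply the lemma to each $X^\flat$. If it returns a set $T$, the structure of Lemma~\ref{l:model} is a computable D-arbitrary countermodel. Otherwise $F$ is provable by Lemma~\ref{l:criterion}, and we find a proof by enumeration.
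\end{proof}

The algorithm of Lemma~\ref{l:separation} works by recursion on $d:=d(\Gamma)$. Let $\rho$ contain (app) iff $\axj\in\Sigma$, contain (right) iff $\axK,\axjplus\in\Sigma$, and not contain (left). Every closed set is closed under $\rho$; for (right), note that $\axK$ leads from $t\col A$ to $s\col A\lor t\col A$. Call a finite set $Y$ \emph{safe} if $\axjd\notin\Sigma$ or $\bot\notin(Y^\rho)^\flat$. Thus every finite subset of a closed set that omits $\bot$ is safe.

We can decide safety for sets $Y$ of depth at most $d$. If $Y^\flat$ is empty, then $Y$ is safe because $(Y^\rho)^\flat\subseteq\Tr$. Otherwise $d(Y^\flat)<d$, and we use~\eqref{eq:flat} and a recursive call.

Below we define finite objects called \emph{certificates} for $\Gamma$. Given the safety test, it will be decidable whether an object is a certificate. We prove two things:
\begin{enumerate}
\item[(I)] from a certificate one can compute a set $T$ as in the lemma;
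\item[(II)] if $\bot\notin\Cn(\Gamma)$, then a certificate exists.
\end{enumerate}
The lemma follows: search for a certificate and, in parallel, enumerate $\Cn(\Gamma)$. The definition of certificates depends on $\Sigma$.

\subsection{Both $\axK$ and $\axS$ are justified}\label{ss:kripke}

Here $\Cn$ satisfies the deduction theorem. We use Kripke models for minimal logic, in which $\bot$ is an ordinary atom. Some care is needed because $\axjplus$ has an implication as its antecedent.

Let $\Theta$ consist of $\bot$ and the prime members of $\Sub(\Gamma)$. Consider a finite poset $(U,\leq)$ with a monotone labelling $\ell\colon U\to\mathcal P(\Theta)$. By recursion on $t$, let $e_w(t)$ be the set $\{A\mid t\col A\in\ell(w)\cup\CS^!\}$, enlarged by $e_w(r)\rhd e_w(s)$ if $t=r\cdot s$ and $\axj\in\Sigma$, and enlarged by
\begin{equation}\label{eq:sum}
\bigcap_{u\geq w}\Bigl(e_u(s)\cup\bigcup_{v\geq u,\ \bot\notin\ell(v)}e_v(r)\Bigr)
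\end{equation}
if $t=r+s$ and $\axjplus\in\Sigma$. These sets grow with $w$, and finite presentations for them are computable. Define
\begin{itemize}
\item $w\models p$ iff $p\in\ell(w)$, where $p$ is $\bot$ or an atomic proposition;
\item $w\models t\col A$ iff $A\in e_w(t)$;
\item $w\models A\to B$ iff $u\models A$ implies $u\models B$ for all $u\geq w$.
\end{itemize}
This relation is persistent and decidable. The set~\eqref{eq:sum} is exactly the set of all $A$ with $w\models r\col A\lor s\col A$.

A \emph{certificate} is such a labelled poset with a point $w_0$ such that $w_0\models\Gamma$, $\bot\notin\ell(w_0)$, every label that omits $\bot$ is safe, and $U=\{w_0\}$ if $\axDN\in\Sigma$.

\begin{proof}[Proof of (I)]
Let $T:=\{A\mid w_0\models A\}$. It contains $\Gamma$, omits $\bot$ and is closed under modus ponens. It contains all instances of $\axK$ and $\axS$ by persistence. If $\axDN\in\Sigma$, the model is classical. The definition of $e$ takes care of $\CS^!$, and of $\axj$ and $\axjplus$ when they are in $\Sigma$.

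Suppose $\axjd\in\Sigma$ and $\bot\notin\ell(w)$. Choose $m\geq w$ maximal with $\bot\notin\ell(m)$. Taking $u=m$, we see that at $m$ the set~\eqref{eq:sum} is contained in $e_m(r)\cup e_m(s)$. By induction on $t$ and~\eqref{eq:flat}, we get $e_m(t)\subseteq(\ell(m)^\rho)^\flat$. By safety, $\bot\notin e_m(t)\supseteq e_w(t)$. Hence every point satisfies $t\col\bot\to\bot$.
\end{proof}

\begin{proof}[Proof of (II)]
First let $\axDN\in\Sigma$. Then $\Cn(\Gamma)$ is a consistent theory of classical propositional logic. Extend it to a maximal one, $T'$, and take one point labelled $T'\cap\Theta$. By induction on $t$, $A\in e_{w_0}(t)$ implies $t\col A\in T'$. So $\models$ agrees with $T'$ on $\Theta$, and hence on $\Gamma$. The label is safe since it lies in $T'$.

Now let $\axDN\notin\Sigma$, and let $\Omega$ be the set of formulas built from $\Theta$ by $\to$. Diego's theorem~\cite{Die66} says that over finitely many atoms there are only finitely many implicational formulas up to provable equivalence in the calculus with $\axK$, $\axS$ and modus ponens. Let $\Omega_0\subseteq\Omega$ be a finite set of representatives. Put
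\[
U:=\{T'\cap\Omega\mid T'\text{ closed}\},\qquad \ell(w):=w\cap\Theta,\qquad w_0:=\Cn(\Gamma)\cap\Omega,
\]
and order $U$ by inclusion. Then $U$ is finite, $\Cn(w)\cap\Omega=w$, and $\Cn(w)=\Cn(w\cap\Omega_0)$. We claim that
\begin{equation}\label{eq:claim}
A\in e_w(t)\quad\text{implies}\quad t\col A\in\Cn(w).
\end{equation}
We use induction on $t$, for all $w$ at once. Only the set~\eqref{eq:sum} needs attention. So let $\axjplus\in\Sigma$ and $(r+s)\col A\notin\Cn(w)$. By $\axjplus$ and the deduction theorem, the set $T':=\Cn(w\cup\{\lnot(r\col A)\})$ omits $s\col A$. Let $u:=T'\cap\Omega\supseteq w$. The induction hypothesis gives $A\notin e_u(s)$. Suppose that $v\supseteq u$ and $A\in e_v(r)$, and write $v\cap\Omega_0=\{B_1,\dots,B_k\}$. By the induction hypothesis, $r\col A\in\Cn(\{B_1,\dots,B_k\})$. Hence
\[
B_1\to(\cdots\to(B_k\to\bot))\in T'\cap\Omega=u\subseteq v,
\]
and so $\bot\in v$. Thus $u$ witnesses that $A$ is not in~\eqref{eq:sum}. This proves~\eqref{eq:claim}.

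By~\eqref{eq:claim}, we have $w\models A$ iff $A\in w$ for all $A\in\Theta$. This extends to all $A\in\Omega$ by induction: each $w$ is closed under modus ponens, and if $A\to B\in\Omega\setminus w$, then $\Cn(w\cup\{A\})\cap\Omega$ is a point above $w$ that contains $A$ and omits $B$. Therefore $w_0\models\Gamma$. Finally, if $\bot\notin\ell(w)$, then $\bot\notin\Cn(w)$, so $\ell(w)$ is safe.
\end{proof}

\subsection{At most one of $\axK$ and $\axS$ is justified}\label{ss:slash}

Now the deduction theorem is not available. We guess the members of $\Cn(\Gamma)$ within a set $\Psi$ of polynomial size and extend the guess by a truth definition in the style of Kleene's slash~\cite{Kle62}.

Let $\mathcal T$ consist of $\Tm(\Gamma)$ and all $r\cdot s$ and $r+s$ with $r,s\in\Tm(\Gamma)$. This set is closed under subterms. Put
\begin{align*}
\Phi&:=\Sub(\Gamma\cup\{\lnot\lnot\bot\}),\\
\Phi_1&:=\Phi\cup\{A\to B\mid A,B\in\Phi\}\cup\{t\col B\mid t\in\mathcal T,\ B\in\Phi,\ d(B)<d\},\\
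\Psi&:=\{A,\ A\to B,\ A\to(B\to C)\mid A,B,C\in\Phi_1\}.
\end{align*}
All these formulas have depth at most $d$. We use two facts.
\begin{enumerate}
\item[(F1)] Prime members of $\Psi$ are in $\Phi_1$. If $A\to B\in\Psi$, then $A,B\in\Psi$. If $A\to(B\to C)\in\Psi$, then $A,B,C\in\Phi_1$.
\item[(F2)] Let $A\to(B\to C)$ be an instance of $\axj$ with $A\in\Phi$. If $B\in\Phi$ or $C\in\Phi_1$, then this instance is in $\Psi$.
\end{enumerate}
The first holds because $\Phi_1$ contains both sides of each of its implications. For the second, write $A=s\col(D\to D')$, $B=t\col D$ and $C=s\cdot t\col D'$. Then $D,D'\in\Phi$ have depth below $d$, and either hypothesis gives $t,\,s\cdot t\in\mathcal T$.

Given $X\subseteq\Psi$, let $Y$ consist of the assertions in $X$ and, if $\axjplus\in\Sigma$, of all $(s+t)\col A$ with $s\col A\lor t\col A\in X$. We call $X$ a \emph{certificate} if:
\begin{enumerate}
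\item[(a)] $\Gamma\subseteq X$, $\bot\notin X$, and $X$ is closed under modus ponens;
\item[(b)] $X$ contains each $B\in\Psi$ such that $B$, or $A_1\to B$ with $A_1\in X$, or $A_1\to(A_2\to B)$ with $A_1,A_2\in X$, is an instance of a scheme in $\Sigma$;
\item[(c)] $Y$ is safe and $Y^\rho\cap\Psi\subseteq X$;
\item[(d)] if $\axj\in\Sigma$, then $X$ contains each $t\col A\to s\cdot t\col B$ in $\Psi$ with $s\col(A\to B)\in Y^\rho$.
\end{enumerate}

\begin{proof}[Proof of (II)]
Take $X:=\Cn(\Gamma)\cap\Psi$. Then $Y^\rho\subseteq\Cn(\Gamma)$, and (a)--(d) follow.
\end{proof}

\begin{proof}[Proof of (I)]
We will specify a decidable set of \emph{admitted} implications, such that an implication in $\Phi$ is admitted iff it is in $X$. Define $T$ by recursion:
\begin{itemize}
\item a prime formula is in $T$ iff it is in $X\cup Y^\rho$;
\item $A\to B\in T$ iff $A\to B$ is admitted, and $A\notin T$ or $B\in T$.
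\end{itemize}
Then $T$ is decidable, is closed under modus ponens, and omits $\bot$. Its assertions are the members of $Y^\rho$, so $\CS^!\subseteq T$. An induction using (a) and (c) gives $T\cap\Phi=X\cap\Phi$, so $\Gamma\subseteq T$.

It remains to show that each instance of a scheme in $\Sigma$ is in $T$. For this we check that the instance is admitted, and that its consequent is in $T$ whenever its antecedent is. For $\axjd$ the second check is vacuous, since $Y$ is safe. Below, each scheme is treated under the assumption that it belongs to $\Sigma$.

\medskip\noindent
\emph{Case 1: $\axK\in\Sigma$ and $\axS\notin\Sigma$.} An implication in $\Psi$ is admitted iff it is in $X$. An implication outside $\Psi$ is admitted unless it has the form $\lnot\lnot A$, or the form $s\col A\lor t\col A$ with $t\col A\notin Y^\rho$. By (F1), the induction above now gives $T\cap\Psi=X$.

Instances in $\Psi$ are admitted by (b). So are those outside $\Psi$, because no axiom has the form $s\col A\lor t\col A$, and the only axiom of the form $\lnot\lnot A$ is $\lnot\lnot\bot\to\bot$, which is in $\Psi$.
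\begin{itemize}
\item[$\axK$:] Let $A\in T$. If $B\to A\in\Psi$, then $A\in X$, and $B\to A\in X$ by (b). Otherwise $B\to A$ is admitted because $A\neq\bot$ and because $A\in Y^\rho$ if $A$ is an assertion. In both cases $B\to A\in T$.
\item[$\axDN$:] If $\lnot\lnot A\in T$, then it is admitted and so lies in $X$. By (b), $A\in X\subseteq T$.
\item[$\axjplus$:] If $s\col A\lor t\col A\in T$, then this formula is in $X$ or $t\col A\in Y^\rho$. So $(s+t)\col A\in Y^\rho$, by the definition of $Y$ or by (right).
\item[$\axj$:] Let $s\col(A\to B)\in T$. Then $t\col A\to s\cdot t\col B$ is admitted, by (d) if it is in $\Psi$, and otherwise because its antecedent is not a negation. It is in $T$ by (app).
\end{itemize}

\noindent
\emph{Case 2: $\axK\notin\Sigma$.} An implication $A\to B$ is admitted iff one of the following holds:
\begin{enumerate}
\item[($\alpha$)] $A\in\Phi$ and $A\to B\in X$;
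\item[($\beta$)] $A\in\Phi$, $A\to B\notin\Psi$, and either $A$ and $B$ are both assertions or $A\to B$ is an instance of $\axj$;
\item[($\gamma$)] $A=\lnot D\notin\Phi$, and either $B$ has the form $D\to D'$ or $D=\lnot B$;
\item[($\delta$)] $A\notin\Phi$ and $A$ is not a negation.
\end{enumerate}
An instance of $\axS$, $\axDN$, $\axjplus$ or $\axjd$ with antecedent in $\Phi$ lies in $\Psi$, so it is admitted by (b) and ($\alpha$). An instance of $\axj$ with antecedent in $\Phi$ is admitted in the same way or by ($\beta$). If the antecedent is not in $\Phi$, then ($\gamma$) applies to $\axDN$ and ($\delta$) applies to the other schemes.
\begin{itemize}
\item[$\axDN$:] Let $\lnot A\to\bot\in T$. If $\lnot A\notin\Phi$, then ($\gamma$) forces $A=\lnot\bot$, contrary to $\lnot\lnot\bot\in\Phi$. So $\lnot A\in\Phi$, and only ($\alpha$) can apply. By (b), $A\in X\cap\Phi\subseteq T$.
\item[$\axjplus$:] The formula $\lnot(s\col A)\to t\col A$ can only be admitted by ($\alpha$). Then it is in $X$, so $(s+t)\col A\in Y$.
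\item[$\axj$:] Let $s\col(A\to B)\in T$. Then $t\col A\to s\cdot t\col B$ is admitted by ($\delta$), by ($\beta$), or by (d) and ($\alpha$). It is in $T$ by (app).
\item[$\axS$:] Let $H:=A\to(B\to C)$ be in $T$. We first show that $(A\to B)\to(A\to C)$ is admitted. If $A\to B\notin\Phi$, this holds by ($\delta$), or by ($\gamma$) with $D=A$. If $A\to B\in\Phi$, then $A,B\in\Phi$, and by (F2) clause ($\beta$) cannot apply to $H$. So $H\in X$ and $C\in\Phi_1$. Hence $(A\to B)\to(A\to C)$ is in $\Psi$, and it is in $X$ by (b).

Next let also $A\to B\in T$. We show that $A\to C$ is admitted, according to the clause that admits $H$.
\begin{itemize}
\item[($\alpha$)] We have $B,C\in\Phi_1$, so $A\to B$ and $A\to C$ are in $\Psi$. The first is admitted and hence in $X$. The second is then in $X$ by (b).
\item[($\beta$)] Here $H$ is an instance of $\axj$ outside $\Psi$. By (F2), $C\notin\Phi_1$. So $A\to C\notin\Psi$ by (F1), and ($\beta$) admits it.
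\item[($\gamma$)] Write $A=\lnot D$. Since $H$ is admitted, $B=D$ or $D=\lnot(B\to C)$. Since $A\to B$ is admitted, $B=D\to D'$ for some $D'$, or $D=\lnot B$. Comparing lengths rules out all four combinations.
\item[($\delta$)] The same clause admits $A\to C$.
\end{itemize}
If moreover $A\in T$, then $C\in T$ by modus ponens. Hence $A\to C\in T$, and therefore $(A\to B)\to(A\to C)\in T$.\qedhere
\end{itemize}
\end{proof}

This completes the proofs of Lemma~\ref{l:separation} and Theorem~\ref{th:effective}.

\subsection{Complexity}

The certificates also show how far the known upper bound extends.

\begin{theorem}\label{th:complexity}
Let $\axcl$ consist of Church's axioms and let $\CS$ be schematic and decidable in polynomial time. If $\axK,\axS\in\Sigma$ and $\axDN\notin\Sigma$, then provability in $\JDCS$ is $\mathsf{PSPACE}$-hard. In all other cases it is in $\Pi^p_2$.
\end{theorem}
\begin{proof}
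We begin with the upper bound. For finite $Y$ and any set $\rho'$ of the three rules, the relation $t\col A\in Y^{\rho'}$ is in $\mathsf{NP}$, by the argument of Krupski~\cite{Kru06}. A derivation has at most one node for each subterm occurrence in $t$. So one guesses its shape, guesses a member of $Y$ or a pattern from $\CS^!$ at each leaf, and solves one unification problem.

To verify that $F$ is consistent, guess a type $X$ and a certificate for $X^\flat$. This certificate is a single labelled point or a subset of $\Psi$, so it has polynomial size and involves one safety test. If that test needs a recursive call, guess a certificate for the set in question, and so on. All sets in this chain consist of subformulas of $F$ and $\lnot\lnot\bot$, and their depth decreases. So the whole guess has polynomial size. All remaining conditions can be checked in polynomial time with an $\mathsf{NP}$ oracle. For a single point, note that $A\in e_{w_0}(t)$ iff $t\col A\in\ell(w_0)^{\rho'}$, where $\rho'$ contains (app) iff $\axj\in\Sigma$ and contains the sum rules iff $\axjplus\in\Sigma$. By Lemma~\ref{l:criterion}, consistency is in $\Sigma^p_2$.

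For the lower bound we use that intuitionistic validity of purely implicational formulas is $\mathsf{PSPACE}$-complete~\cite{Sta79}. Let $A$ be built from atomic propositions by $\to$. By Corollary~\ref{c:positive}, $\JDCS\vdash\lnot(x\col\lnot A)$ iff $\bot\in\Cn(\{\lnot A\})$. We show that this holds iff $A$ is intuitionistically valid. If $A$ is valid, it follows from $\axK$ and $\axS$, so $\bot\in\Cn(\{\lnot A\})$.

Conversely, let the map $h$ commute with $\to$, fix atomic propositions, send $\bot$ to $A$, and send an assertion to $\top$ if it is in $\Tr$ and to $\bot$ otherwise. Let $T$ be the set of all $B$ such that $h(B)$ is intuitionistically valid. It is closed under modus ponens and contains $\lnot A$, $\CS^!$, and all instances of $\axK$, $\axS$, $\axj$ and $\axjd$. An instance of $\axjplus$ is sent to an implication with consequent $\top$ or to $((\bot\to A)\to\bot)\to\bot$, so it is in $T$ as well. Since $\axDN\notin\Sigma$, we get $\Cn(\{\lnot A\})\subseteq T$. So if $\bot\in\Cn(\{\lnot A\})$, then $h(\bot)=A$ is valid.
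\end{proof}

\section{No computable models}\label{s:undecidable}

The decidability theorem for appropriate specifications holds for any finite list of propositional schemes. We now show that Theorem~\ref{th:effective} cannot have this generality. The idea of simulating machines by partial propositional calculi is due to Linial and Post~\cite{LP49}; see~\cite{Bok15} for later work. Kuznets obtained undecidable justification logics from decidable specifications that are not schematic; see~\cite{Kuz08}. Our specification is schematic, so it is the consistency axiom that causes undecidability.

For $i=0,1,2$, let $\lnot^i$ stand for $i$ negations and define the \emph{brackets}
\[
\langle A,B,C\rangle_i:=\bot\to(\lnot^i\bot\to(A\to(B\to C))).
\]
A bracket determines $i$, $A$, $B$ and $C$. Every bracket is a tautology. Hence so are all instances of the following schemes, in which all letters range over formulas:
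\[
\begin{array}{ll}
\axpush & \langle Q,A,Q'\rangle_1\to\bigl(\langle Q,L,R\rangle_0\to\langle Q',A\to L,R\rangle_0\bigr);\\[2pt]
\axpop & \langle Q,A,Q'\rangle_2\to\bigl(\langle Q,A\to L,R\rangle_0\to\langle Q',R,L\rangle_0\bigr).
\end{array}
\]

\begin{theorem}[Failure of effective completeness]\label{th:undecidable}
Let $\axcl$ include $\axpush$ and $\axpop$. Let $\CS$ consist of the pairs $(c_0,A)$ where $A$ is an instance of one of these two schemes. Then:
\begin{enumerate}
\item provability in $\JDCS$ and in $\JNCCS$ is $\Sigma^0_1$-complete;
\item some formula is provable in neither logic, but is valid in all finite computable D-arbitrary and NoC models.
\end{enumerate}
\end{theorem}

This $\CS$ is schematic and decidable in polynomial time. The theorem applies if the two schemes are added to Church's axioms, and also if all tautologies are taken as axioms.

A \emph{machine} is a finite set of instructions acting on configurations $(q,u,v)$, where $q$ is a state and $u,v$ are words. An instruction $\mathrm{push}(q,a,q')$ leads from $(q,u,v)$ to $(q',au,v)$. An instruction $\mathrm{pop}(q,a,q')$ leads from $(q,au,v)$ to $(q',v,u)$. A push followed by a pop exchanges the two words. So these machines simulate nondeterministic two-stack machines, and hence Turing machines.

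We regard states and letters as atomic propositions. Words are coded by $\overline\varepsilon:=\bot$ and $\overline{au}:=a\to\overline u$, and a configuration $\kappa=(q,u,v)$ by $\overline\kappa:=\langle q,\overline u,\overline v\rangle_0$. Push and pop instructions are coded by $\langle q,a,q'\rangle_1$ and $\langle q,a,q'\rangle_2$, respectively. Fix a machine, let $\Pi$ be the set of codes of its instructions, and fix a configuration $\lambda$. Put $\Gamma_\kappa:=\Pi\cup\{\overline\kappa,\lnot\overline\lambda\}$.

\begin{lemma}\label{l:machine}
A closed set containing $\Pi$ and $\overline\kappa$ contains the code of every configuration reachable from $\kappa$. If $\lambda$ is not reachable from $\kappa$, then $\bot\notin\Cn(\Gamma_\kappa)$.
\end{lemma}
\begin{proof}
Each step of the machine is simulated by two applications of modus ponens. For the second claim, let $T$ consist of $\Ax$, $\Gamma_\kappa$, the codes of all configurations reachable from $\kappa$, and all $C\to C'$ such that $I\to(C\to C')$ is an instance of $\axpush$ or $\axpop$ for some $I\in\Pi$. Clearly $\bot\notin T$. We show that $T$ is closed under modus ponens.

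The members of $T$ with antecedent $\bot$ are exactly the members of $\Pi$ and the codes of reachable configurations. They cannot serve as major premises. Every other implication in $T$ has a bracket as its antecedent, so the minor premise must be one of these codes. The major premise is not $\lnot\overline\lambda$, since $\lambda$ is not reachable. If it is an instance of $\axpush$ or $\axpop$, then the minor premise has index $1$ or $2$ and so lies in $\Pi$. The conclusion is then in $T$ by definition. If the major premise is $C\to C'$, obtained from $I\in\Pi$, then $C$ has index $0$ and so codes a reachable configuration. Then $C'$ codes its successor under the instruction coded by $I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:undecidable}]
For $i=0,1$, let $N_i$ be the set of all $n$ such that the $n$th Turing machine halts on input $n$ with output $i$. These sets are disjoint and $\Sigma^0_1$-complete, and no decidable set contains $N_0$ and avoids $N_1$. Choose a machine with configurations $\iota$, $\lambda$ and $\kappa_n=(q,a^n,\varepsilon)$ such that
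\begin{itemize}
\item $\kappa_n$ is reachable from $\iota$ iff $n\in N_0$;
\item $\lambda$ is reachable from $\kappa_n$ iff $n\in N_1$;
\item $\lambda$ is not reachable from $\iota$.
\end{itemize}
To obtain it, join a generator for $N_0$ that stops in state $q$ to an acceptor for $N_1$ that starts in $q$ and never returns to it, the two having no other state in common.

Let $G_\kappa$ be the conjunction of all $x\col A$ with $A\in\Gamma_\kappa$. If $\lambda$ is reachable from $\kappa$, then $\Cn(\Gamma_\kappa)$ contains $\overline\lambda$, $\lnot\overline\lambda$ and $\bot$. Otherwise it omits $\bot$ and is conflict-free. By Corollary~\ref{c:positive}, either logic proves $\lnot G_\kappa$ iff $\lambda$ is reachable from $\kappa$. In particular, it proves $\lnot G_{\kappa_n}$ iff $n\in N_1$. As the theorems are recursively enumerable, (1) follows.

For (2), note that neither logic proves $\lnot G_\iota$. Suppose that $G_\iota$ is true at a normal world $\omega$ of a finite computable model of either kind, and let $T:=\bigcup_t\omega/t$. There are only finitely many different sets $E(\omega,t)$. So $T$ is a finite union of finite intersections of decidable sets, and hence decidable. It is closed and contains $\Gamma_\iota$. It is also conflict-free. In a D-arbitrary model this is because $\bot\notin T$. In a NoC model, $A\in\omega/s$ and $\lnot A\in\omega/t$ would make both formulas true throughout $E(\omega,s+t)$.

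By Lemma~\ref{l:machine}, $\overline{\kappa_n}\in T$ for all $n\in N_0$. For $n\in N_1$ we have $\overline{\kappa_n}\notin T$, since otherwise $T$ would contain both $\overline\lambda$ and $\lnot\overline\lambda$. So a decidable set separates $N_0$ from $N_1$, a contradiction.
\end{proof}

\section{Remarks}

Restricting the constant specification is meant to model an agent who draws fewer conclusions. It does not follow that the logic of this agent is simpler. Over Church's axioms, withdrawing the justification for $\axDN$ from the total specification turns a problem in $\Pi^p_2$ into a $\mathsf{PSPACE}$-hard one. Over Church's axioms together with $\axpush$ and $\axpop$, the total specification gives a decidable $\JD$, whereas its restriction in Theorem~\ref{th:undecidable} does not. Once $\CS$ is restricted, the list of propositional axioms is therefore a substantial part of the modelling.

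Corollary~\ref{c:positive} also bears on the comparison of impossible and conflicting obligations in~\cite{FGLS}. It shows that $\JNCCS$ proves $\axjd$ exactly when $\Cn(\{\bot\})$ contains a conflict. This takes far less than appropriateness: a reason for the single axiom $\bot\to(\bot\to\bot)$ suffices.

We have not determined the exact complexity in the $\mathsf{PSPACE}$-hard case of Theorem~\ref{th:complexity}. Nor have we proved an analogue of Theorem~\ref{th:effective} for $\JNC$ or for other textbook axiomatizations of classical logic.

\section{Conclusion}

We strengthened completeness for justification logics with a consistency axiom and showed a limit to making it effective. The results are as follows.
\begin{enumerate}
\item For arbitrary $\CS$, a formula with $n$ terms that is unprovable in $\JDCS$ or $\JNCCS$ has a countermodel of the corresponding kind with $n+2$ worlds. This is optimal for $n\geq2$.
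\item For arbitrary $\CS$, the logic of general subset models is $\JDcon$. It coincides with $\JDCS$ iff $\CS$ is refutation complete.
\item Over Church's axioms, for every decidable schematic $\CS$, the logic $\JDCS$ is decidable and has finite computable countermodels.
\item If this $\CS$ is decidable in polynomial time, then $\JDCS$ is in $\Pi^p_2$, unless $\axK$ and $\axS$ are justified and $\axDN$ is not. In that case it is $\mathsf{PSPACE}$-hard.
\item With two more tautology schemes, there is a decidable schematic $\CS$ for which $\JDCS$ and $\JNCCS$ are undecidable and incomplete for finite computable models.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{Ach15} A.~Achilleos. NEXP-completeness and universal hardness results for justification logic. arXiv:1503.00362, 2015.

\bibitem{Art01} S.~Artemov. Explicit provability and constructive semantics. \emph{Bulletin of Symbolic Logic} 7(1):1--36, 2001.

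\bibitem{Bok15} G.~V. Bokov. Undecidable problems for propositional calculi with implication. arXiv:1502.00978, 2015.

\bibitem{BKS13} S.~Bucheli, R.~Kuznets and T.~Studer. Decidability for justification logics revisited. In \emph{TbiLLC 2011}, LNCS 7758, pp.~166--181. Springer, 2013.

\bibitem{Chu56} A.~Church. \emph{Introduction to Mathematical Logic}. Princeton University Press, 1956.

\bibitem{Die66} A.~Diego. \emph{Sur les alg\`ebres de Hilbert}. Gauthier-Villars, 1966.

\bibitem{FGLS} F.~L.~G. Faroldi, M.~Ghari, E.~Lehmann and T.~Studer. Impossible and conflicting obligations in justification logic. In \emph{DEON 2020/2021}. College Publications, 2021. arXiv:2309.15763.

\bibitem{FGLSjournal} F.~L.~G. Faroldi, M.~Ghari, E.~Lehmann and T.~Studer. Consistency and permission in deontic justification logic. \emph{Journal of Logic and Computation}, 2022. doi:10.1093/logcom/exac045.

\bibitem{Kle62} S.~C. Kleene. Disjunction and existence under implication in elementary intuitionistic formalisms. \emph{Journal of Symbolic Logic} 27:11--18, 1962.

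\bibitem{Kru06} N.~V. Krupski. On the complexity of the reflected logic of proofs. \emph{Theoretical Computer Science} 357:136--142, 2006.

\bibitem{Kuz00} R.~Kuznets. On the complexity of explicit modal logics. In \emph{CSL 2000}, LNCS 1862, pp.~371--383. Springer, 2000.

\bibitem{Kuz08} R.~Kuznets. \emph{Complexity Issues in Justification Logic}. PhD thesis, City University of New York, 2008.

\bibitem{LS19} E.~Lehmann and T.~Studer. Subset models for justification logic. arXiv:1902.02707, 2019.

\bibitem{LP49} S.~Linial and E.~L. Post. Recursive unsolvability of the deducibility, Tarski's completeness, and independence of axioms problems of propositional calculus (abstract). \emph{Bulletin of the American Mathematical Society} 55:50, 1949.

\bibitem{Mkr97} A.~Mkrtychev. Models for the logic of proofs. In \emph{LFCS 1997}, LNCS 1234, pp.~266--275. Springer, 1997.

\bibitem{Sta79} R.~Statman. Intuitionistic propositional logic is polynomial-space complete. \emph{Theoretical Computer Science} 9:67--72, 1979.

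\bibitem{Stu15} T.~Studer. Justification logic enjoys the strong finite model property. arXiv:1506.06933, 2015.

\end{thebibliography}

\end{document}
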